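\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\I{\Rightarrow}
\def\Eq{\Leftrightarrow}
\def\atr#1{\mathtt{#1}}
\def\In{\mathit{in}}
\def\Out{\mathit{out}}
\def\F{\mathbb{F}}
\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\size#1{\lVert#1\rVert}

\begin{document}

\title{Exponents of monoidal functional dependencies:\\
  a gap theorem for Petri net coverability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent
  In the logic of monoidal functional dependencies, a classic consequence of a
  theory becomes provable once its antecedent is repeated often enough. We
  study how hard it is to estimate the least number of repetitions.
  Equivalently, this is the least number of copies of an initial marking from
  which a Petri net covers a target. We prove that, for some $\delta>0$, it is
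  EXPSPACE-complete to distinguish instances of size $n$ in which one copy
  suffices from those in which $n^\delta$ copies do not. This holds already for
  symmetric theories, that is, for commutative semigroups. For theories which
  need not be symmetric, we also prove that the gap $n^{1-\varepsilon}$ is
  NP-hard for every $\varepsilon>0$. The latter bound is essentially optimal,
  because a linear factor is attainable in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}
Monoidal functional dependencies (MFDs), introduced by Vychodil~\cite{Vy}, say
that tuples which are similar on some attributes are similar on others. Their
conjunction is not idempotent, so repeating an attribute changes the meaning of
a formula. Suppose that a carrier's database obeys
\begin{align*}
  \atr{ROUTE}\I\atr{FUEL},\qquad \atr{ROUTE}\I\atr{TOLL},\qquad
  (\atr{FUEL}\mathbin{\&}\atr{TOLL})\I\atr{FARE}.
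\end{align*}
Classically, $\atr{ROUTE}\I\atr{FARE}$ follows. As an MFD it does not, but the
weaker formula $(\atr{ROUTE}\mathbin{\&}\atr{ROUTE})\I\atr{FARE}$ does. If
values at distance $d$ have similarity $e^{-d}$ and conjunction is
multiplication, the weaker formula says that fares differ by at most twice the
distance of the routes. The number of repetitions thus acts as a Lipschitz
constant guaranteed by the constraints. We call the least such number the
\emph{exponent} of the dependency. It is the number left unspecified in the
local deduction theorem of~\cite{Vy}.

Complexity bounds for entailment are listed as an open problem in~\cite{Vy}.
For exact entailment they follow from classical results. The rewriting
characterization in~\cite{Vy} identifies provability with coverability in Petri
nets, which is EXPSPACE-complete~\cite{Li,MM,Ra}. However, this only says that
it is hard to tell exponent $1$ from exponent at least $2$, whereas finiteness
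of the exponent is ordinary FD implication and is easy. A designer who accepts
a somewhat weaker constraint might hope to avoid the lower bound altogether.

The hope is reasonable. The classical reductions use a single control token and
counters of an exactly known capacity. With two copies of the antecedent, one
copy can lend its counters to the other, and zero tests are no longer sound.
Nor can the copies elect a leader, since each can repeat whatever another has
done. The same fragility is known in molecular computing~\cite{CHMT,CKM}.

We show that the lower bound nevertheless survives polynomially many copies.
For some $\delta>0$, approximating the exponent within $n^\delta$ for theories
of size $n$ is EXPSPACE-hard, and hence unconditionally impossible in
polynomial time or space. The main idea is self-reference: every step of a
simulated machine is made to run a complete simulation of the same machine. If
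the machine accepts, this is harmless. If it rejects, the inner simulation can
be passed only when many copies cheat together, and this forces them to move in
lock-step in the outer one. Each level of nesting defeats one more copy. The
resulting theory is exponentially large, and we compress it in a way which
remains sound for many copies. By a second construction we show that
approximation within $n^{1-\varepsilon}$ is NP-hard.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the
results. Section~\ref{sec:nest} contains the nested construction and
Section~\ref{sec:comp} its compression. Section~\ref{sec:np} treats nearly
linear factors. Earlier work and the origin of our tools are discussed in
Section~\ref{sec:rel}, and open problems in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Finite multisets of variables are written multiplicatively: $AB$ is the sum of
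$A$ and $B$, $A^k$ is the sum of $k$ copies of $A$, and $\top$ is empty. In
calculations we treat them as vectors and write $A+B$ and $kA$. We write
$A\subseteq B$ for the pointwise order and $|A|$ for the number of occurrences
in $A$. The \emph{support} of $A$ is the set of variables occurring in it.

An MFD is an expression $A\I B$, and a \emph{theory} $\Gamma$ is a finite set
of MFDs. It has $|\Gamma|$ formulas, and its \emph{size} $\size\Gamma$ is the
total number of occurrences of variables. Provability $\vdash$ is generated by
the axioms $AB\I B$ and the rule which infers $AC\I D$ from $A\I B$ and
$BC\I D$. It coincides with entailment over all integral commutative partially
ordered monoids, in both the propositional and the relational
sense~\cite[Theorems 3 and 10]{Vy}.

A \emph{step} rewrites $EG$ to $FG$, where $E\I F\in\Gamma$, and a
\emph{derivation} is a sequence of steps. Its positions are called
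\emph{moments}. By~\cite[Theorem 8]{Vy},
\begin{align}
  \Gamma\vdash A\I B\quad\text{iff}\quad
  \text{some derivation leads from $A$ to some $W\supseteq B$.}
  \label{eq:cover}
\end{align}
With variables as places and formulas as transitions, this is coverability.

An \emph{equation} $E\Eq F$ stands for the two formulas $E\I F$ and $F\I E$. A
theory consisting of equations is \emph{symmetric}. Derivability in it is a
congruence, denoted by $\equiv_\Gamma$ or $\equiv$. The \emph{net count} of an
equation at a given moment is the number of its applications so far from left
to right minus the number from right to left. The current multiset is the
initial one plus the sum of the vectors $F-E$ weighted by the net counts.

\section{Exponents of Dependencies}\label{sec:main}
The \emph{exponent} of $A\I B$ in $\Gamma$ is
\begin{align*}
  \exp_\Gamma(A\I B)=\min\{k\geq1;\ \Gamma\vdash A^k\I B\},
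\end{align*}
where $\min\emptyset=\infty$. To \emph{approximate it within $g$} is to return
a value between the exponent and $g$ times the exponent. In the promise problem
$\textsc{Gap}(c)$ we are given $\Gamma$ and variables $p,q$, and must
distinguish
\begin{align*}
  \exp_\Gamma(p\I q)=1\qquad\text{from}\qquad
  \exp_\Gamma(p\I q)>\size\Gamma^{c}.
\end{align*}
A theory is \emph{binary} if it consists of equations of the forms $xy\Eq z$
and $x\Eq y$. Hardness always refers to deterministic polynomial-time many-one
reductions.

\begin{theorem}[gap theorem]\label{th:gap}
  For every language in EXPSPACE there is a polynomial-time algorithm which,
  given a word $w$ and a number $K\geq1$ in unary, constructs a binary theory
  $\Gamma$ and variables $p,q$ such that
  \begin{itemize}
  \item[\rm(i)] $\Gamma\vdash p\I q$ if $w$ is in the language, and
  \item[\rm(ii)] $\Gamma\nvdash p^K\I q$ otherwise.
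  \end{itemize}
  Moreover, there is $\delta>0$ such that $\textsc{Gap}(\delta)$ is
  EXPSPACE-complete, even for binary theories.
\end{theorem}

\begin{theorem}[nearly linear gap]\label{th:np}
  For every $0<\varepsilon<1$, the problem $\textsc{Gap}(1-\varepsilon)$ for
  arbitrary theories is NP-hard.
\end{theorem}

These are the contributions of the paper. The next assertion is an elementary
rounding argument, included only to show that the gaps cannot be superlinear.

\begin{theorem}\label{th:round}
  The exponent can be approximated within $|\Gamma|+1$ in polynomial time.
\end{theorem}

\begin{remark}
  (a) By Theorem~\ref{th:gap} and the space hierarchy theorem, no algorithm
  working in space $2^{n^{o(1)}}$ approximates the exponent within $n^\delta$,
  where $n=\size\Gamma$.

  (b) A binary theory is a network of reversible reactions with at most two
  reactants. By Theorem~\ref{th:gap}, a network of size polynomial in $|w|$ and
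  $K$ can decide an exponential-space property of $w$, in the sense that $q$ is
  producible iff the property holds, whenever it starts with between $1$ and
  $K$ molecules of $p$ and nothing else.

  (c) For a binary $\Gamma$, let $J$ be the polynomial ideal, over any field,
  generated by $q$ and the binomials $E-F$ for $E\Eq F$ in $\Gamma$. The
  quotient by the binomials has the $\equiv$-classes as a basis. In it, the
  multiples of $q$ are spanned by the classes of multisets containing $q$.
  Hence $p^k\in J$ iff $\Gamma\vdash p^k\I q$. So the nilpotency index of a
  variable modulo an ideal with binomial and monomial generators of degree at
  most two is EXPSPACE-hard to approximate within some fixed power of the
  input size.
\end{remark}

\section{Forcing Copies into Lock-Step}\label{sec:nest}
The following problem is EXPSPACE-complete~\cite{MM}. We are given a
deterministic machine $\mathcal M$ with three counters and a set $Q$ of $n$
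states. Every state except $s_{\rm acc}$ has one instruction, which is an
increment, a decrement, a jump, or a branch on zero. Put $N=2^{2^n}$. The
question is whether $\mathcal M$ \emph{accepts}, that is, gets from
$(s_0,0,0,0)$ to $(s_{\rm acc},0,0,0)$ with all counters staying in $[0,N]$. Fix
$\mathcal M$ and $K$.

We begin with the usual simulation. Its variables are the \emph{control
variables} $Q\cup\{\In,\Out\}$ and the counter variables $c_i,\bar c_i$ for
$i=1,2,3$. Put $Z=\bar c_1\bar c_2\bar c_3$. Let $T$ be the list of equations
$E_t\Eq F_t$ consisting of the \emph{opening} equation $\In\Eq s_0Z^N$, the
equation $s_{\rm acc}Z^N\Eq\Out$, and, for the instruction at each state $s$,
\begin{align*}
  &s\bar c_i\Eq s'c_i\ \text{(increment)},\qquad
  sc_i\Eq s'\bar c_i\ \text{(decrement)},\qquad
  s\Eq s'\ \text{(jump)},\\
  &s\bar c_i^N\Eq s'\bar c_i^N\ \text{ and }\ sc_i\Eq s''c_i\ \text{(branch)}.
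\end{align*}
An occurrence of a control variable is a \emph{token}. Every equation has
exactly one token on each side and preserves the three quantities
\begin{align}
  W(c_i)+W(\bar c_i)-N\textstyle\sum_{s\in Q}W(s). \label{eq:inv}
\end{align}
If $\mathcal M$ accepts, then $\In\equiv_T\Out$.

Let $T^\circ$ be $T$ with $\In$ and $\Out$ identified to a single variable $o$.
We shall use the following fact.
\begin{itemize}
\item[$(\ast)$] If $\mathcal M$ does not accept, the opening equation has net
  count $0$ in every $T^\circ$-derivation from $o$ to $o$.
\end{itemize}
Indeed, by~\eqref{eq:inv} every multiset derivable from $o$, other than $o$,
encodes a configuration with counters in $[0,N]$. Steps between such multisets
are moves of $\mathcal M$ or their inverses. Each configuration has at most one
successor and the accepting one has none. Hence these steps connect a
configuration to the accepting one only if its computation reaches it. The
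opening step is therefore a bridge in the graph of derivable multisets, and a
closed walk crosses a bridge equally often in both directions.

We now define the nested theory $\Theta$. Consider a forest with roots
$1,\dots,K$ of height $K$. A node $u$ of height $h>0$ has, for every $t\in T$, a
\emph{chain} of three children $ut1,ut2,ut3$ of height $h-1$. Each node $u$ has
a private copy $x_u$ of each variable $x$ of $T$. There are two further control
variables $p$ and $q$. The equations of $\Theta$ are
\begin{align}
  p\Eq\In_1,\qquad \Out_j\Eq\In_{j+1}\quad(1\leq j<K),\qquad \Out_K\Eq q,
  \label{eq:top}
\end{align}
the equation $\In_u\Eq\Out_u$ for every $u$ of height $0$, and
\begin{align}
  \begin{aligned}
    (E_t)_u&\Eq\In_{ut1}, &\qquad \Out_{ut1}&\Eq\In_{ut2},\\
    \Out_{ut2}&\Eq\In_{ut3}, & \Out_{ut3}&\Eq(F_t)_u
  \end{aligned}
  \label{eq:chain}
\end{align}
for every $u$ of positive height and every $t\in T$.

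\begin{theorem}[lock-step]\label{th:lock}
  The theory $\Theta$ has the following properties.
  \begin{itemize}
  \item[\rm(i)] If $\mathcal M$ accepts, then $p\equiv q$.
  \item[\rm(ii)] Every $W\equiv p^K$ has support of size at most
    $K(K+1)(n+8)+2$.
  \item[\rm(iii)] If $\mathcal M$ does not accept, then no $W\equiv p^K$
    contains $q$.
  \end{itemize}
\end{theorem}
\begin{proof}
  (i) We get $\In_u\equiv\Out_u$ by induction on the height. If this holds for
  the children of $u$, then \eqref{eq:chain} gives $(E_t)_u\equiv(F_t)_u$ for
  all $t$, and we use $\In\equiv_T\Out$. Now apply~\eqref{eq:top}.

  (ii) Consider a derivation from $p^K$. It has $K$ tokens at every moment. The
  \emph{load} of $u$ is the number of tokens on variables of $u$ and its
  descendants, and $u$ is \emph{empty} if its load is $0$. The load is changed
  only by the \emph{entry} of $u$, the equation with right side $\In_u$, and by
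  the \emph{exit} of $u$, the equation with left side $\Out_u$. It equals the
  difference of their net counts. When $u$ is empty, we call their common net
  count the \emph{flow} of $u$.

  No variable of an empty node $u$ is present. For height $0$ this is clear.
  Otherwise, the four equations~\eqref{eq:chain} have a common net count $f_t$
  for each $t$. So the states and counters of $u$ have the multiplicities given
  by $\sum_tf_t(F_t-E_t)$, and the quantities~\eqref{eq:inv} vanish. As no state
  is present, no counter variable is present either. At most $K(K+1)$ nodes are
  non-empty and each has $n+8$ variables, which gives (ii).

  (iii) Assume that $\mathcal M$ does not accept. We prove the following claim
  by induction on~$h$.
  \begin{quote}
    If a node $u$ of height $h$ is empty at both ends of a segment of the
    derivation, and has load at most $h$ throughout the segment, then its flow
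    is the same at both ends.
  \end{quote}
  For $h=0$, neither the entry nor the exit of $u$ is used. Let $h>0$, and
  measure all net counts from the beginning of the segment.

  Call a moment of the segment \emph{synchronous} if $u$ is empty or some child
  of $u$ has load $h$. At such a moment at most one child is non-empty, and no
  token is on a variable of $u$ itself. A \emph{reading} at that moment is a
  vector $f\in\mathbb Z^T$ obtained by choosing an empty child in each chain $t$
  and letting $f_t$ be its flow. Over the variables of $T^\circ$, put
  \begin{align*}
    W(f)=h\cdot o+\textstyle\sum_tf_t(F_t-E_t).
  \end{align*}
  Call $f$ \emph{realizable} if $f/h$ is the vector of net counts of a
  $T^\circ$-derivation starting from $o$. Such a derivation ends in $W(f)/h$. We
  show that every reading at every synchronous moment is realizable. At the
  first moment the only reading is $0$, so two observations suffice.

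  First, \emph{if one reading at a given moment is realizable, then all are.}
  There is more than one reading only if a middle child $ut2$ has load $h$.
  Then there are two: $f$, which uses $ut3$, and $f'$, which uses $ut1$. They
  differ only in that $f'_t=f_t+h$. Let $V$ be the current multiset on the
  counter variables of $u$. Then
  \begin{align*}
    W(f)=V+hE_t,\qquad W(f')=V+hF_t.
  \end{align*}
  On states and counters this holds because no variable of $u$ was present at
  the beginning, the first equation of the chain $t$ has net count $f_t+h$, its
  last has net count $f_t$, and net counts are constant along every other chain.
  On $o$ it holds because all these vectors have $h$ tokens in total. Hence a
  derivation realizing $f$ can be extended by applying $t$ forwards, and one
  realizing $f'$ by applying $t$ backwards.

  Second, \emph{two consecutive synchronous moments have a common reading.} At
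  most two children are non-empty at one of these moments, so every chain has a
  child which is empty at both. In between no child has load $h$, so this child
  has load at most $h-1$ throughout. Its flow is unchanged by the induction
  hypothesis.

  At the last moment $u$ is empty, so its reading $f$ satisfies $W(f)=h\cdot o$.
  Since $f$ is realizable, $(\ast)$ gives $f_t=0$ for the opening equation $t$.
  The variable $\In_u$ occurs only in the entries of $u$ and $ut1$, and it is
  absent at both ends. So the entry of $u$ has net count $f_t=0$, proving the
  claim.

  Now suppose that $q$ is present at some moment. Then at most $K-1$ tokens are
  in the forest, so some root is empty. By~\eqref{eq:top}, its flow is the number
  of tokens in the later roots and on $q$, which is positive. But its load has
  never exceeded its height $K$, so its flow is $0$ by the claim, a
  contradiction.
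\end{proof}

\section{Compression}\label{sec:comp}
The theory $\Theta$ has doubly exponential multiplicities, exponentially many
variables, and exponentially many equations. We remove these defects in turn.
Each transformation has to be sound for $K$ copies of the antecedent.

A \emph{description} consists of a 3-CNF formula $\Phi(x_1,\dots,x_m)$ and
explicitly given multisets $E_1,F_1,\dots,E_m,F_m$. It describes the symmetric
theory with the equations
\begin{align}
  E_1^{y_1}\cdots E_m^{y_m}\Eq F_1^{y_1}\cdots F_m^{y_m},
  \qquad y\in\{0,1\}^m\text{ satisfying }\Phi. \label{eq:desc}
\end{align}

\begin{theorem}[few variables]\label{th:few}
  In time polynomial in $n$ and $K$ one can construct multisets $A,B$ and a
  description of a theory $\Delta$ such that $A\equiv_\Delta B$ if $\mathcal M$
  accepts, and $\Delta\nvdash A^K\I B$ otherwise.
\end{theorem}
\begin{proof}
  \emph{Multiplicities.} Put $N_j=2^{2^j}$. An equation has \emph{rank} $j$ if,
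  up to exchanging its sides, it is written as $UX^{N_j}\Eq V$, where
  $|U|,|V|\leq2$, $|X|\leq3$, each of $U$ and $V$ has exactly one token, and $X$
  has none. In $\Theta_n=\Theta$, the equations involving $N$ have rank $n$, and
  the others have at most two occurrences on each side. We obtain $\Theta_{j-1}$
  from $\Theta_j$ by replacing each of these equations of rank $j$ by the three
  equations
  \begin{align*}
    dy^M\Eq U,\qquad dyX^M\Eq dz,\qquad dz^M\Eq V
  \end{align*}
  of rank $j-1$. Here $M=N_{j-1}$, the variables $d,y,z$ are fresh and private to
  the replaced equation, and $d$ is a control variable. The old equation is
  derivable:
  \[
    UX^{M^2}\equiv dy^MX^{M^2}\equiv dz^M\equiv V.
  \]

  Conversely, let $\sigma$ be the substitution which fixes the old variables and
  sends $d\mapsto U$, $y\mapsto\top$, $z\mapsto X^M$ for every new triple. It
  turns the first two equations into identities and the third into the old one.
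  So $W\equiv p^K$ in $\Theta_{j-1}$ implies $\sigma(W)\equiv p^K$ in
  $\Theta_j$, and $\sigma(W)$ contains every old variable of $W$. Also,
  $W(y)+W(z)=M\cdot W(d)$ for every new triple, and $W$ has $K$ tokens. Thus at
  most $3K$ new variables occur in $W$.

  It follows that $\Theta_0$ satisfies Theorem~\ref{th:lock}, with the bound in
  (ii) replaced by $r=K(K+1)(n+8)+2+3Kn$. Each side of each of its equations has
  at most $8$ occurrences. A variable or equation of $\Theta_0$ is specified by
  a node, an item from a list of polynomial length, and a word of length at most
  $n$ over $\{1,2,3\}$ recording the replacements. We may therefore name
  variables and equations by bit strings of a common length $\ell$, polynomial
  in $n$ and $K$. In polynomial time one can test whether a string names an
  equation and list its two sides.

  \emph{Variables.} Take a prime field $\F$ with $r\ell<|\F|\leq2r\ell$. Regard
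  the name of a variable $x$ as the list of coefficients of a polynomial $P_x$
  of degree less than $\ell$. Introduce a variable $[\alpha,\beta]$ for each
  $\alpha,\beta\in\F$, and define the substitution
  \begin{align*}
    \chi(x)=\textstyle\prod_{\alpha\in\F}[\alpha,P_x(\alpha)].
  \end{align*}
  Let $W$ have support of size at most $r$ and let $x$ be any variable. At some
  $\alpha$, the polynomial $P_x$ differs from $P_{x'}$ for all $x'\neq x$ in the
  support of $W$. Then $[\alpha,P_x(\alpha)]$ occurs exactly $W(x)$ times in
  $\chi(W)$. Consequently,
  \begin{align}
    \chi(E)\subseteq\chi(W)\quad\text{iff}\quad E\subseteq W \label{eq:code}
  \end{align}
  for every $E$. Put $\Delta=\chi(\Theta_0)$, $A=\chi(p)$ and $B=\chi(q)$. By
  \eqref{eq:code} and induction on derivations, the multisets derivable from
  $A^K$ in $\Delta$ are exactly the $\chi(W)$ with $W\equiv p^K$ in $\Theta_0$.
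  Such a multiset contains $B$ only if $W$ contains $q$. Also, $p\equiv q$
  implies $A\equiv_\Delta B$.

  It remains to describe $\Delta$. A circuit of polynomial size tests whether
  its input names an equation $E\Eq F$ of $\Theta_0$ and outputs, in unary, the
  multiplicity of each $[\alpha,\beta]$ in $\chi(E)$ and in $\chi(F)$. Let $\Phi$
  have a Boolean variable for each input and gate, and say that the gates are
  evaluated correctly and the test succeeds. If $x_i$ is an output bit counting
  $[\alpha,\beta]$ on the left, put $E_i=[\alpha,\beta]$, and similarly define
  $F_i$ for the right. All other $E_i$ and $F_i$ are $\top$.
\end{proof}

To execute a described equation, a token will guess a satisfying assignment and
check it locally. The danger is that several tokens mix their guesses. We first
give local checks for which every mixture of at most $K$ guesses has the same
effect as a sum of correct guesses.

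Fix $\Phi$ and a new prime field $\F$ with $K^2m<|\F|\leq2K^2m$. The
\emph{features} of \emph{level} $i$ are the symbols $g_{\alpha,i}$ for
$\alpha\in\F$ and, if $i\geq1$, the symbol $x_i$. Here $0\leq i\leq m$. The
\emph{constraints} are the clauses of $\Phi$ and
\begin{align*}
  x_i\in\{0,1\},\qquad g_{\alpha,0}=0,\qquad
  g_{\alpha,i}=g_{\alpha,i-1}+\alpha^{i-1}x_i.
\end{align*}
A string $y\in\{0,1\}^i$ \emph{induces} a value $g(y)\in\F$ for every feature
$g$ of level at most $i$. A \emph{window} is a set $S$ of at most six features.
Let $D_S$ be the set of assignments $S\to\F$ which satisfy every constraint all
of whose features lie in $S$. A \emph{consistent family of weight $k$} gives to
every window $S$ a multiset $\mu_S$ of $k$ elements of $D_S$, in such a way that
restriction maps $\mu_S$ to $\mu_{S'}$ whenever $S'\subseteq S$.

\begin{theorem}[decomposition]\label{th:dec}
  For every consistent family of weight $k\leq K$ there are satisfying
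  assignments $y^1,\dots,y^k$ of $\Phi$ such that, for every $i$, the value $1$
  occurs exactly $y^1_i+\dots+y^k_i$ times in $\mu_{\{x_i\}}$.
\end{theorem}
\begin{proof}
  We construct sets $Y_i\subseteq\{0,1\}^i$ with $|Y_i|\leq K$ and the following
  property: if $S$ consists of at most two features of level at most $i$, then
  every assignment in $\mu_S$ is induced by a member of $Y_i$. Let $Y_0$ consist
  of the empty string.

  Suppose that $Y_i$ is given. Two of its members agree on $g_{\alpha,i}$ for
  fewer than $m$ values of $\alpha$. So some feature $\gamma=g_{\alpha,i}$ is
  injective on $Y_i$. Applying the property to the sets $\{\gamma,g\}$, we get:
  \begin{itemize}
  \item[$(\dagger)$] If $\gamma\in S$ and $a$ occurs in $\mu_S$, then there is a
    unique $y\in Y_i$ with $\gamma(y)=a(\gamma)$, and $a$ agrees with $y$ on all
    features in $S$ of level at most $i$.
  \end{itemize}
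  If $i<m$, let $Y_{i+1}$ consist of the strings $yb$ with $y\in Y_i$ such that
  $(\gamma(y),b)$ occurs in $\mu_{\{\gamma,x_{i+1}\}}$. There are at most $K$ of
  them. Let $S$ have at most two features of level at most $i+1$. Then
  \begin{align*}
    S^+=S\cup\{\gamma,x_{i+1}\}\cup\{g_{\alpha,i};\ g_{\alpha,i+1}\in S\}
  \end{align*}
  is a window, and each assignment in $\mu_S$ extends to one in $\mu_{S^+}$. By
  $(\dagger)$ and the constraints, the extension is induced by a member of
  $Y_{i+1}$.

  Finally, take $\gamma$ for $Y_m$ and list every $y\in Y_m$ as many times as
  $\gamma(y)$ occurs in $\mu_{\{\gamma\}}$. The list has length $k$. By
  $(\dagger)$ for the window formed by $\gamma$ and the variables of a clause,
  every listed string satisfies that clause. By $(\dagger)$ for
  $\{\gamma,x_i\}$, the counts are as required.
\end{proof}

Checks certify consistency only when no token is in the middle of them, and a
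token may stay there forever. We therefore repeat them $K+2$ times.

\begin{theorem}[few equations]\label{th:compile}
  From a description of $\Delta$ and a number $K$ in unary one can construct in
  polynomial time a symmetric theory $\Gamma$ with a new variable $b_0$ such
  that, for all $A,B$ over the variables of $\Delta$,
  \begin{itemize}
  \item[\rm(i)] $A\equiv_\Delta B$ implies $b_0A\equiv_\Gamma b_0B$, and
  \item[\rm(ii)] $\Gamma\vdash(b_0A)^K\I B$ implies $\Delta\vdash A^K\I B$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Form a sequence of \emph{gates} $1,\dots,L$. It starts with a \emph{write}
  gate for every window. Then come $K+2$ \emph{blocks}, each with a \emph{check}
  gate for every pair of windows $S'\subsetneq S$. It ends with a \emph{read}
  gate for every window. If gate $j$ involves $S$, let $j_S$ be the preceding
  gate which involves $S$.

  Use new variables $b_0,\dots,b_{L-1}$, with $b_L=b_0$, and new variables
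  $[j,S,a]$ for $a\in D_S$. If $S=\{x_i\}$ and $a=1$, put $E_{S,a}=E_i$ and
  $F_{S,a}=F_i$. Otherwise let both be $\top$. According to its type, gate $j$
  has the following equation for every $a\in D_S$, where $a'$ is the restriction
  of $a$ to $S'$:
  \begin{align*}
    b_{j-1}\,E_{S,a}&\Eq b_j\,[j,S,a] &&\text{(write)},\\
    b_{j-1}\,[j_S,S,a]\,[j_{S'},S',a']&\Eq b_j\,[j,S,a]\,[j,S',a']
    &&\text{(check)},\\
    b_{j-1}\,[j_S,S,a]&\Eq b_j\,F_{S,a} &&\text{(read)}.
  \end{align*}
  This theory $\Gamma$ has polynomial size. Let $E\Eq F$ be the
  equation~\eqref{eq:desc} for some $y$. Passing all gates with the values
  induced by $y$ rewrites $b_0E$ to $b_0F$. This proves~(i).

  For (ii), consider a moment of a derivation from $(b_0A)^K$. If gate $j$
  involves $S$, let $X_j^S(a)$ be the total net count of its equations in which
  $S$ has the value $a$. The sum $n_j=\sum_aX_j^S(a)$ does not depend on $S$. The
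  multiplicity of $[j_S,S,a]$ is $X_{j_S}^S(a)-X_j^S(a)$, so the vectors $X_j^S$
  are pointwise non-increasing in $j$. For $0<j<L$, the multiplicity of $b_j$ is
  $n_j-n_{j+1}$. The variables $b_j$ have $K$ occurrences in total.

  Call a block \emph{clear} if $n_j$ is constant on its gates. At most $K$ blocks
  are not clear, so at least two are. In a clear block, the vectors $X_j^S$ for a
  fixed $S$ are non-increasing and have equal sums, so they are all equal to one
  vector $X^S$. By the form of the check gates, restriction maps $X^S$ to
  $X^{S'}$ for $S'\subseteq S$. Write $X_i=X^{\{x_i\}}(1)$ and put
  \begin{align*}
    W(X)=KA+\textstyle\sum_iX_i(F_i-E_i).
  \end{align*}
  Let $w_i\geq X_i\geq r_i$ be the corresponding net counts at the write and read
  gates of $\{x_i\}$. The current multiset on the old variables is
  $V=KA-\sum_iw_iE_i+\sum_ir_iF_i$. Hence
  \begin{align}
    W(X)=V+\textstyle\sum_i(w_i-X_i)E_i+\sum_i(X_i-r_i)F_i. \label{eq:virt}
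  \end{align}
  In particular, $W(X)$ is a multiset containing $V$.

  Let $X$ and $X'$ belong to two blocks which are clear at the same moment, with
  $X$ earlier in the sequence. Then $X-X'$ is non-negative and is a consistent
  family of weight at most $K$. Theorem~\ref{th:dec} gives equations of $\Delta$
  whose left sides sum to $\sum_i(X_i-X'_i)E_i$ and whose right sides sum to
  $\sum_i(X_i-X'_i)F_i$. By \eqref{eq:virt} for $X'$ and $w_i\geq X_i$, the first
  sum is contained in $W(X')$. Applying these equations shows that
  $W(X')\equiv_\Delta W(X)$.

  We conclude by induction on the derivation that $W(X)\equiv_\Delta A^K$ for
  every clear block. This is true initially. A step changes the counts of one
  gate only, so some clear block stays clear with the same $X$. By the preceding
  paragraph, the assertion passes from this block to all blocks which are clear
  after the step. If eventually $B\subseteq V$, then $B\subseteq W(X)$, and so
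  $\Delta\vdash A^K\I B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
  Reduce the word $w$ to a machine $\mathcal M$, and apply Theorems~\ref{th:few}
  and~\ref{th:compile}. Add fresh variables $p,q$ with the equations
  $p\Eq b_0A$ and $q\Eq B$. All sides of all equations are non-empty. Shorten
  them to single variables by repeatedly replacing a pair $xy$ by a fresh $z$
  and adding the definition $xy\Eq z$. The result $\Gamma$ is binary, and the old
  equations are derivable in it. Conversely, substituting the definitions back,
  including those of $p$ and $q$, turns its derivations into old ones.

  If $\mathcal M$ accepts, then $p\equiv b_0A\equiv b_0B\equiv b_0q$, which gives
  (i). Otherwise, $\Gamma\vdash p^K\I q$ would give $\Delta\vdash A^K\I B$,
  contrary to Theorem~\ref{th:few}. This gives (ii).

  Now take an EXPSPACE-complete language and $K=|w|+2$. Then
  $\size\Gamma\leq K^c$ for a constant $c$, so $\textsc{Gap}(1/c)$ is
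  EXPSPACE-hard. It is in EXPSPACE by~\eqref{eq:cover}, because coverability
  is~\cite{Ra}.
\end{proof}

\section{Nearly Linear Factors}\label{sec:np}
The construction above spends a large power of $K$ to defeat $K$ copies. For
Theorem~\ref{th:np} we use a cheaper test. Many tokens can cheat it together,
but only by splitting into many small groups, and each group then faces the
same test on its own.

We need the expanders of Guruswami, Umans and Vadhan~\cite[Theorem 3.3]{GUV}.
Let $\F$ be a field with $D$ elements, let $I$ be an irreducible polynomial of
degree $n$ over $\F$, and let $h,t$ be positive integers. For a polynomial $f$
of degree less than $n$ and a \emph{seed} $s\in\F$, put
\begin{align*}
  H_s(f)=\bigl((f^{h^j}\bmod I)(s)\bigr)_{0\leq j<t}\in\Sigma=\F^t.
\end{align*}
Their theorem says that $\sum_s|H_s(Y)|\geq(D-(n-1)(h-1)t)\,|Y|$ for every set
$Y$ of at most $h^t$ such polynomials.

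Let $\Phi$ be a 3-CNF formula, padded to have $n$ variables and $n$ clauses. Fix
a constant $t\geq2$. Put $\rho=1/(16n^2)$ and $\eta=\rho/(8n)$. Let $\lambda$ be
the least power of two with $\lambda\geq nt/\eta$, and put
\begin{align*}
  h=\lambda^t,\qquad D=\lambda^{t+1},\qquad \kappa=\lambda^{t^2-1}.
\end{align*}
The field and $I$ can be found in polynomial time~\cite{Sh}. We read bit strings
of length at most $n$ as polynomials with coefficients $0$ and $1$. For a
uniformly random seed and a set $Y$ of strings of equal length,
\begin{align}
  \Ex_s|H_s(Y)|\geq(1-\eta)|Y|\qquad\text{whenever }|Y|\leq\lambda\kappa.
  \label{eq:exp}
\end{align}
Since $h$ and $D$ are powers of two, $H_s$ is additive. So for a bit $b$, the
value $H_s(yb)$ can be computed from $s$, $H_s(y)$, $b$ and the length of $y$.

A \emph{pass} is a triple $\pi=(s,s',C)$ of two seeds and a clause. We write
$x_{\leq i}$ for the prefix of $x$ of length $i$.

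\begin{theorem}[splitting]\label{th:split}
  For each seed $s$ and $1\leq i\leq n$, let $\mu_{s,i}$ be a measure on $\Sigma$
  with mass at most $1$ and support of size at most $\kappa$. For each pass
  $\pi=(s,s',C)$, let $P_\pi$ be a measure on the strings in $\{0,1\}^n$ which
  satisfy $C$. Assume that
  \begin{align*}
    P_\pi\{x;\ H_z(x_{\leq i})=a\}\leq\mu_{z,i}(a)
    \qquad(z\in\{s,s'\},\ 1\leq i\leq n,\ a\in\Sigma).
  \end{align*}
  If $\Phi$ is unsatisfiable, then some $P_\pi$ has mass at most $1-1/(2n)$.
\end{theorem}
\begin{proof}
  For $y$ of length $i\geq1$, let $U(y)$ be the $\lceil\rho D\rceil$-th largest of
  the $D$ numbers $\mu_{s,i}(H_s(y))$. At least a fraction $\rho$ of them are at
  least $U(y)$, and less than a fraction $\rho$ exceed it. For the empty string
  put $U=1$. Let $Y_i$ be the set of strings of length $i$ with $U(y)>0$, and let
  $U_i=\sum_{y\in Y_i}U(y)$.

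  We first bound $U_i$ for $i\geq1$. Let $Y\subseteq Y_i$ with
  $|Y|\leq\lambda\kappa$. At most $\kappa+|Y|-|H_s(Y)|$ members of $Y$ are mapped
  by $H_s$ into the support of $\mu_{s,i}$. Averaging over $s$ gives
  $\rho|Y|\leq\kappa+\eta|Y|$, so $|Y|\leq2\kappa/\rho<\lambda\kappa$. Hence
  $|Y_i|<\lambda\kappa$.

  Order $Y_i$ by non-increasing $U$. Call $y\in Y_i$ \emph{hidden} from $s$ if an
  earlier string has the same value of $H_s$, and \emph{visible} otherwise. By
  \eqref{eq:exp}, on average at most $\eta k$ of the first $k$ strings are hidden.
  As $U$ is a non-negative combination of indicators of initial segments,
  \begin{align}
    \Ex_s\textstyle\sum_{y\text{ hidden from }s}U(y)\leq\eta U_i.
    \label{eq:hid}
  \end{align}
  For each $s$, the visible strings with $U(y)\leq\mu_{s,i}(H_s(y))$ have total
  $U$-weight at most $1$. Averaging gives $\rho U_i\leq1+\eta U_i$. Thus
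  $U_i\leq2/\rho$, which also holds for $i=0$.

  Fix $C$ and choose $s,s'$ independently at random. Let $P(y)$ be the
  $P_\pi$-mass of the strings with prefix $y$. Writing $a^+=\max(a,0)$, put
  \begin{align*}
    e_i=\Ex_{s,s'}\textstyle\sum_{y\in\{0,1\}^i}(P(y)-U(y))^+.
  \end{align*}
  Then $e_0=0$. For a string $z$ of length $i+1$, the inequality $P(z)>U(z)$
  requires both $\mu_{s,i+1}(H_s(z))$ and $\mu_{s',i+1}(H_{s'}(z))$ to exceed
  $U(z)$. It therefore has probability at most $\rho^2$. So the terms for $y0$
  and $y1$ both vanish, except with probability at most $2\rho^2$. In any case
  their sum is at most $P(y)\leq U(y)+(P(y)-U(y))^+$. It follows that
  \[
    e_{i+1}\leq e_i+2\rho^2U_i\leq e_i+4\rho,
  \]
  and hence $e_n\leq4n\rho=1/(4n)$.

  Define $\nu_s(x)=\mu_{s,n}(H_s(x))$ for the strings $x\in Y_n$ visible from $s$,
  and $\nu_s(x)=0$ for all others. Then $\nu_s$ has mass at most $1$. We have
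  $P(x)\leq\nu_s(x)$ for visible $x$, and $P(x)\leq U(x)+(P(x)-U(x))^+$ for all
  others. By~\eqref{eq:hid}, the expected mass of $P_\pi$ is at most
  \begin{align*}
    \Ex_s\nu_s\{x;\ x\text{ satisfies }C\}+2\eta/\rho+e_n.
  \end{align*}
  Every string violates some clause, so the average of the first term over $C$ is
  at most $1-1/n$. The other two terms are at most $1/(4n)$ each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
  We define theories $G_0,\dots,G_t$, each with control variables $\In$ and
  $\Out$. Every formula will have exactly one token on each side, so we may
  follow individual tokens through a derivation. The only non-control variables
  are \emph{tickets}. Let $G_0=\{\In\I\Out\}$. In $G_{j+1}$, a token goes from
  $\In$ to $\Out$ in two stages.

  \emph{Declaration.} List the pairs $(s,i)$ with $s\in\F$ and $1\leq i\leq n$,
  and take control variables $b_0=\In,b_1,\dots,b_{Dn}$. For the $k$-th pair
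  $(s,i)$ and every $a\in\Sigma$, take a private copy of $G_j$, with ends $\In'$
  and $\Out'$, and add
  \begin{align*}
    b_{k-1}\I\In',\qquad \Out'\I b_k\textstyle\prod_\pi[\pi,s,i,a].
  \end{align*}
  The product has one ticket for each pass $\pi$ having $s$ among its seeds.

  \emph{Verification.} From $b_{Dn}$ the token performs all passes in a fixed
  order. The pass $\pi=(s,s',C)$ has control variables
  $\langle\pi,i,a,a',v\rangle$. They record the length $i$ of the prefix $y$
  guessed so far, the values $a=H_s(y)$ and $a'=H_{s'}(y)$, and a bit $v$ telling
  whether $y$ already satisfies $C$. The pass starts at
  $\langle\pi,0,0,0,0\rangle$. For each such variable with $i<n$ and each bit $b$,
  one formula updates the record to that of $yb$ and consumes the tickets
  $[\pi,z,i+1,H_z(yb)]$ for $z\in\{s,s'\}$. Variables with $i=n$ and $v=1$ rewrite
  to the start of the next pass, or to $\Out$ after the last pass.

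  If $x$ satisfies $\Phi$, a single token traverses every $G_j$. By induction, it
  declares the values $H_s(x_{\leq i})$ and guesses $x$ in every pass.

  Let $\Phi$ be unsatisfiable. We claim that if $m<\kappa^j$ tokens enter an
  initially empty copy of $G_j$ during a derivation, then at most $(1-\rho^j)m$ of
  them reach its end. For $j=0$ we have $m=0$. Suppose that
  $0<m<\kappa^{j+1}$ tokens enter $G_{j+1}$ and $m'$ reach its end. Let
  $m_{s,i,a}$ tokens enter the copy of $G_j$ indexed by $(s,i,a)$. Call $a$
  \emph{light} for $(s,i)$ if $m_{s,i,a}<\kappa^j$, and \emph{heavy} otherwise.
  Since $\sum_am_{s,i,a}\leq m$, fewer than $\kappa$ values are heavy.

  If the light values of some pair $(s,i)$ receive at least $\rho m$ tokens, then
  by induction at least $\rho^{j+1}m$ tokens never leave these copies, as
  required. Otherwise, put $\mu_{s,i}(a)=m_{s,i,a}/m$ for heavy $a$ and
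  $\mu_{s,i}(a)=0$ for light $a$. In a pass $\pi$, each of the $m'$ successful
  tokens guesses a string satisfying its clause, and at most $2n\rho m$ of them
  consume a ticket with a light value. Let $P_\pi$ give mass $1/m$ to the string
  of each remaining successful token. At most $m_{s,i,a}$ tickets $[\pi,s,i,a]$
  are produced, so Theorem~\ref{th:split} applies. It gives
  \[
    m'/m\leq1-1/(2n)+2n\rho\leq1-\rho\leq1-\rho^{j+1},
  \]
  which proves the claim.

  Let $\Gamma$ consist of $J=\rho^{-t}\log_2\kappa^t$ copies of $G_t$ connected in
  series from $p$ to $q$. If $\Phi$ is satisfiable, the exponent of $p\I q$ is
  $1$. Otherwise it is at least $\kappa^t=\lambda^{t^3-t}$, because
  $(1-\rho^t)^J\kappa^t<1$.

  It remains to bound the size. Put $R=Dn|\Sigma|\leq\lambda^{(t+1)^2+1}$. Then
  $\size{G_{j+1}}\leq R\size{G_j}+O(R^2)$, so $\size{G_t}=O(R^{t+1})$. Also,
  $J\leq\lambda^{t+4}$. Hence $\size\Gamma\leq\lambda^{t^3+O(t^2)}$, with an
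  absolute implied constant. For $t$ large enough in terms of $\varepsilon$, we
  get $\size\Gamma^{1-\varepsilon}<\kappa^t$. For fixed $t$, the reduction runs
  in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
  Let $\Gamma=\{E_u\I F_u;\ 1\leq u\leq r\}$ and put $E_0=B$. Start with
  $S=\emptyset$. In each round, use linear programming to find
  $t\in\{0,\dots,r\}\setminus S$ and rationals $\lambda,v_u\geq0$ with $\lambda$
  least such that
  \begin{align*}
    \lambda A+\textstyle\sum_{u\in S}v_u(F_u-E_u)\geq E_t.
  \end{align*}
  If there is no solution, return $\infty$. If $t\neq0$, add $t$ to $S$ and
  continue. If $t=0$, return the least positive integer $k$ which is at least the
  sum of the values $\lambda$ over all rounds.

  Suppose that the exponent $e$ is finite. Take a derivation from $A^e$ which
  covers $B$, and stop it before its first use of a formula outside $S$, if there
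  is one. This gives a solution with $\lambda=e$. So the algorithm returns some
  $k\leq(r+1)e$.

  Conversely, suppose that it returns a finite $k$. Let a real vector $z$ start at
  $0$ and increase linearly by $v$ during each round. Each completed round
  contributes at least its $E_t$, and the current round contributes a convex
  combination of non-negative vectors. So throughout a round we have
  \[
    kA+\textstyle\sum_uz_u(F_u-E_u)\geq\sum_{u\in S}E_u,
  \]
  and at the very end $B$ may be added on the right. Starting from $A^k$, apply
  formula $u$ whenever $z_u$ is an integer and is about to increase. If $n_u$
  counts its applications, then $0\leq n_u-z_u\leq1$, and $n_u=z_u=0$ for
  $u\notin S$. The current multiset is thus at least
  $\sum_{u\in S}(1-n_u+z_u)E_u$. It contains $E_u$ whenever $u$ is to be applied,
  since then $u\in S$ and $n_u=z_u$. At the end it contains $B$.
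\end{proof}

\section{Related Work}\label{sec:rel}
The logic of MFDs, its local deduction theorem and its rewriting
characterization are due to Vychodil~\cite{Vy}. That paper also exhibits a
theory which proves $pp\I qq$ but not $p\I q$, a small instance of the
cooperation between copies which our constructions have to prevent.

The closest lower bounds are those of Lipton~\cite{Li} for Petri nets and of
Mayr and Meyer~\cite{MM} for commutative semigroups. The upper bound is
Rackoff's~\cite{Ra}. K\"unnemann et al.~\cite{KMSSW} sharpened it and proved
conditional optimality in terms of the dimension. These results concern exact
coverability, which is the case $K=1$ of Theorem~\ref{th:gap}. We know of no
earlier exponential-space lower bound which tolerates replication of the whole
initial marking.

Replication was studied in molecular computing by Condon, Hu, Ma\v{n}uch and
Thachuk~\cite{CHMT} and by Condon, Kirkpatrick and Ma\v{n}uch~\cite{CKM}. For
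broad classes of reaction networks they show that sufficiently many copies create
shortcuts which destroy long computations. Theorem~\ref{th:gap} shows that any
prescribed number of copies can be tolerated at polynomial cost. With an
unlimited number of copies one arrives at continuous Petri nets, where
reachability is in P~\cite{FH}. This relaxation is used for coverability
in~\cite{BFHH}, and exponential bounds on the number of copies needed to realize
it are given in~\cite{BER}. Theorem~\ref{th:round} belongs to this circle of
ideas, and we claim no novelty for it.

Gap problems about long sequences of moves have been studied at the level of
PSPACE. Examples are the hardness of approximating pebbling prices within an
additive constant~\cite{CLNV} and the constant-factor hardness of reconfiguration
problems~\cite{HO}. Our proofs use neither these results nor the PCP theorem.

Several of our tools are borrowed. Complementary counters and repeated squaring
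come from~\cite{Li,MM}. The substitution $\chi$ is the superimposed code of Kautz
and Singleton~\cite{KS}. Consistent families are integer versions of the local
distributions of Sherali and Adams~\cite{SA}. Decoding small superpositions of
local assignments by means of polynomials is familiar from the work of Dinur,
Kindler, Raz and Safra~\cite{DKRS}, and amplifying a gap by substituting an
instance into itself is a standard device, used for instance in~\cite{ABSS}. The
additive form of the expanders of~\cite{GUV} was observed by
Cheraghchi~\cite{Ch}, and the argument for~\eqref{eq:hid} follows Berinde et
al.~\cite{BGIKS}. The ingredients which we believe to be new are the use of the
instance itself to synchronize copies (Theorem~\ref{th:lock}), a compilation which
is sound for $K$ concurrent copies (Theorem~\ref{th:compile}), and the splitting
test (Theorem~\ref{th:split}).

\section{Conclusion and Open Problems}\label{sec:concl}
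Weakening a dependency by a small polynomial factor does not make the logic of
MFDs easier: the problem remains EXPSPACE-complete, even for binary theories.
Unless $\mathrm P=\mathrm{NP}$, polynomial-time algorithms for general theories
achieve a linear factor but no factor $n^{1-\varepsilon}$. The same statements
hold for the number of copies of a marking needed to cover a target in a Petri
net. The following questions remain.
\begin{itemize}
\item What is the supremum of the $\delta$ for which $\textsc{Gap}(\delta)$ is
  EXPSPACE-hard? Our proof gives a small value which we have not optimized. For
  $\delta$ close to $1$ we have proved only NP-hardness.
\item Does Theorem~\ref{th:np} hold for symmetric theories?
\item Without integrality, coverability is replaced by reachability. How hard is
  it to distinguish the case in which $A$ rewrites exactly to $B$ from the case
  in which $A^k$ rewrites to $B^k$ for no $k\leq K$? Is this problem elementary
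  already for $K=2$?
\end{itemize}

\end{document}
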